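\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{mathpazo}
\usepackage{fullpage}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\numberwithin{equation}{section}
\renewcommand{\>}{\rangle}
\newcommand{\<}{\langle}
\newcommand{\KC}{\mathcal{K}}
\newcommand{\VC}{\mathcal{V}}
\newcommand{\WC}{\mathcal{W}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}

\title{Short proofs of recovery and guiding state overlap\\ for quantum tensor algorithms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The quantum algorithms for tensor problems of Fontana \textit{et al.}~(2025) rest on two theorems. The first says that every high-energy state of a sparse Kikuchi matrix has a voting matrix correlated with the planted spike. The second says that, for asymmetric tensors, a guiding state has enough overlap with the high-energy subspace to give a quartic speedup. We give short proofs of both. For recovery, Jensen's inequality replaces the spectral theory of the Johnson scheme and improves the bound by a factor of the Kikuchi level. For asymmetric tensors, a parity symmetry replaces an extremal moment problem, and one orthogonal expansion gives the mean, variance and norm of the guiding state. The published overlap bound follows, with its constants, in the regime for which it was derived. We also show that its failure probability needs a correction outside that regime.
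\end{abstract}

\section{Introduction}
\subsection{Motivation}
In planted kXOR, or sparse tensor PCA, one sees about $m$ noisy entries of a rank-one sign tensor of order $k$ and dimension $n$. The goal is to tell such data from pure noise (\textbf{detection}) or to estimate the spike (\textbf{recovery}). Fontana \textit{et al.}~\cite{fontana} construct explicit quantum circuits for these tasks, and prove two theorems that widen their scope:
\begin{itemize}
\item \textbf{Recovery} (Section 4.1 of~\cite{fontana}). For a symmetric tensor with spike $\vec z$, the voting matrix $V$ of any state with a $1-\gamma$ fraction of the planted energy obeys $\vec z^{\,\intercal}V\vec z/n\ge 1-\gamma-o(1)$.
\item \textbf{Guiding state overlap} (Section 5.4 of~\cite{fontana}). For an asymmetric tensor, the guiding state at level $\ell$ has amplitude at least of order $(m/n^k)^{\ell/2k}$ on the high-energy subspace.
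\end{itemize}
We reprove both for the same random model, matrix and guiding state. Apart from classical scalar inequalities, the only result we import is Tropp's matrix Laplace transform bound~\cite{tropp}.

\subsection{The Kikuchi method and quantum algorithms}
The Kikuchi matrix and the voting matrix were brought to tensor PCA by Wein, El Alaoui and Moore~\cite{wein}. Hastings~\cite{hastings} independently found a bosonic version, with a quartic quantum speedup and with recovery from any high-energy state of a dense instance. Schmidhuber \textit{et al.}~\cite{sokb} obtained the speedup for detection in planted kXOR. They split the samples between the matrix and the guiding state, show that the planted state has weight at high energy, and pass this weight to the guiding state by a second moment argument.

Fontana \textit{et al.} follow this plan for asymmetric tensors. There the relevant planted state has energy zero, and their idea is to use its energy variance instead. We keep both the plan of~\cite{sokb} and this idea, and simplify the proof of each step.

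\subsection{Summary of contributions}
\paragraph{Recovery without eigenvalues}
The proof in~\cite{fontana} diagonalizes two Johnson graphs and uses facts from~\cite{wein} about the signs and sizes of Eberlein polynomials. We note that both graphs are within $O(k^2/n)$ of down-up random walks, and that these walks are ordered by Jensen's inequality. The resulting bound (Theorem~\ref{thm:recovery}) is stronger by a factor of $\ell$, which is the correct order. Down-up walks and their relation to swap walks are standard in the study of high-dimensional expanders~\cite{ko,ajt}, and we claim no priority for the comparison itself. It is the hard-core analogue of Hastings' recovery argument for bosons.

\paragraph{Guiding state overlap in two steps}
The proof in~\cite{fontana} goes through a degree bound, five propositions and a corollary. It uses the theory of extremal moment problems, a union bound over the coordinates of a random vector, and two separate counts based on a covariance lemma from~\cite{sokb}. Ours has two propositions. In the first, the energy variance is bounded by a single scalar, and bipartiteness turns it into weight at positive energy. In the second, the three moments of the guiding state are read off from its Hoeffding decomposition~\cite{hoeffding}. The result is Theorem~\ref{thm:overlap}. Section~\ref{sec:compare} derives the published statement from it and corrects one term of that statement.

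\subsection{Recent related work}
Schmidhuber and Hastings~\cite{sh} remove the logarithm from the sample complexity of kXOR by a trace computation for a degree-normalized Kikuchi matrix. They also obtain quantum detection and weak recovery, using an independent pool of samples for the guide and a one-particle rounding step that needs no eigengap assumption. Their results are stronger in sample complexity, but concern a different matrix and the symmetric model. Kothari~\cite{kothari} proves exact recovery by a semidefinite program, using the Johnson eigenspaces. Other recovery algorithms appear in~\cite{bhlm,mao,hce}, and Schmidhuber and Zlokapa~\cite{sz} simplify the quantum analysis for community detection by using a bosonic matrix. We know of no other proof of the asymmetric theorem.

\section{Preliminaries}
\subsection{Notation and tensor model}
Throughout, $k=2r$ is even and $b=\binom kr$. Vectors are real, $z_U=\prod_{i\in U}z_i$, and $\Pi_{>\lambda}$ projects onto the eigenvectors of the Kikuchi matrix with eigenvalue above $\lambda$. In asymptotic statements $k$ and the planted advantage $\rho\in(0,1]$ are fixed.

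An instance has $N$ variables, a spike $\vec z\in\{\pm1\}^N$, and a family of $k$-subsets of $[N]$ called \emph{clauses}. Each clause $S$ is sampled $\mathrm{Poi}(q)$ times, independently, where $q$ is $m$ divided by the number of clauses. A sample reports $z_S$ with probability $\frac{1+\rho}2$ and $-z_S$ otherwise. The sum of the reports is
$$T_S=z_S\Xi_S,\qquad \Xi_S\sim\mathrm{Skellam}\left(\tfrac{1+\rho}2q,\tfrac{1-\rho}2q\right),\qquad \E\,\Xi_S=\rho q,\quad \mathrm{Var}\,\Xi_S=q.$$
The Kikuchi matrix of level $\ell$ is indexed by the $\ell$-subsets of $[N]$:
$$\KC=\sum_S T_SA_S,\qquad [A_S]_{U,U'}=1(U\Delta U'=S).$$
The \emph{degree} of $U$ is the number of clauses, sampled or not, with $|S\cap U|=r$. Each $A_S$ has eigenvalues in $\{0,\pm1\}$, and $\sum_SA_S^2$ is the diagonal matrix of degrees.

The change of basis $|U\>\mapsto z_U|U\>$ sends $A_S$ to $z_SA_S$. It turns every quantity studied below into the same quantity for the all-ones spike. In all proofs we therefore take $\vec z=(1,\dots,1)$ and $T_S=\Xi_S$.

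\subsection{Tail bounds}
\begin{proposition}\label{prop:tails}
Let $0\le\rho\le1$, and suppose that every degree is at most $D/q$. For $0<t\le2D$ and $0<\gamma<1$,
$$\PP\big(\lambda_{\max}(\KC-\E\KC)\ge t\big)\le\binom N\ell e^{-t^2/4D},\qquad
\PP\Big(\sum_S\Xi_S\le(1-\gamma)\rho m\Big)\le e^{-\gamma^2\rho^2m/2}.$$
\end{proposition}
\begin{proof}
We have $\log\E e^{u(\Xi_S-\rho q)}=q\psi(u)$, where $\psi(u)=\cosh u-1+\rho(\sinh u-u)$, and $\psi(u)\le u^2$ for $|u|\le1$. Theorem 3.6 of~\cite{tropp} states that independent random symmetric matrices $X_S$ satisfy, for every $u>0$,
$$\PP\Big(\lambda_{\max}\Big(\sum_SX_S\Big)\ge t\Big)\le e^{-ut}\,\mathrm{tr}\exp\Big(\sum_S\log\E e^{uX_S}\Big).$$
For $X_S=(\Xi_S-\rho q)A_S$ and $u\le1$, the sum on the right is $\preceq qu^2\sum_SA_S^2\preceq u^2DI$. Taking $u=t/2D$ gives the first bound.

Comparing power series gives $\cosh u-1-u^2/2\le u(\sinh u-u)$, so $\psi(-u)\le u^2/2$ for $0\le u\le\rho$. The second bound is then Chernoff's bound with $u=\gamma\rho$.
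\end{proof}

\section{Recovery for tensor completion}
Here $N=n$ and every $k$-set is a clause. The voting matrix of a unit vector $|v\>$ has zero diagonal and
$$V_{ij}=\sum_{U,U'}v_Uv_{U'}\,1(U\Delta U'=\{i,j\}),\qquad i\ne j.$$
Complementing all sets identifies level $\ell$ with level $n-\ell$ and changes neither $\KC$ nor $V$, so we assume $r\le\ell\le n/2$. The mean number of samples in a row of $\KC$ is
$$d=q\binom\ell r\binom{n-\ell}r,$$
which is the quantity written $m\delta$ in~\cite{fontana}.

\subsection{Proof of weak recovery}
\begin{theorem}\label{thm:recovery}
Let $0<\gamma<1$ and $0<\epsilon\le1$. Except with probability $\binom n\ell e^{-\epsilon^2\rho^2d/4}$, every unit vector with $\<v|\KC|v\>\ge(1-\gamma)\rho d$ satisfies
\begin{equation}\label{eq:recovery}
\vec z^{\,\intercal}V\vec z\ge2\ell(n-\ell)\left(1-\gamma-\epsilon-\frac{k^2+4}n\right).
\end{equation}
In particular, if $k\ge4$ and $m=\Omega(n^{k/2}\log n)$, then as $n,\ell\to\infty$, with high probability
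$$\frac{\vec z^{\,\intercal}V\vec z}n\ge\ell\,\big(1-\gamma-o_{n,\ell}(1)\big)\ge1-\gamma-o_{n,\ell}(1).$$
\end{theorem}

Let $P_j$ be the transition matrix of the walk on $\ell$-sets that exchanges $j$ random elements of $U$ for $j$ random elements outside $U$. The proof needs one fact about these matrices.

\begin{proposition}\label{prop:jensen}
$P_r\preceq P_1+\frac{k^2+4}nI$.
\end{proposition}
\begin{proof}
Let $Q_j$ be the down-up walk: delete $j$ random elements of $U$, then move to a uniformly random $\ell$-set containing what is left. Some deleted element returns with probability $p\le j^2/(n-\ell+j)\le2j^2/n$, and otherwise the step is a step of $P_j$. Thus $Q_j=(1-p)P_j+pR$ with $R$ symmetric and stochastic, and
$$\|Q_j-P_j\|\le2p\le4j^2/n.$$
It remains to show $Q_r\preceq Q_1$. Draw $U$ uniformly, delete its elements in random order, and let $U_j$ be what is left after $j$ deletions. Given $U_j$, the two ends of a step of $Q_j$ are independent uniform supersets of $U_j$. Hence, with $f=\binom n\ell^{1/2}v_U$,
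$$\<v|Q_j|v\>=\E\big[\E[f\mid U_j]^2\big].$$
Since $U\to U_1\to U_r$ is a Markov chain, $\E[f\mid U_r]=\E\big[\E[f\mid U_1]\mid U_r\big]$. Jensen's inequality gives $\<v|Q_r|v\>\le\<v|Q_1|v\>$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:recovery}]
By the definitions, $\E\KC=\rho dP_r$ and $\vec z^{\,\intercal}V\vec z=2\ell(n-\ell)\<v|P_1|v\>$. By Proposition~\ref{prop:tails} with $D=d$, except with the stated probability we have $\KC\preceq\rho d(P_r+\epsilon I)$. Then $\<v|P_r|v\>\ge1-\gamma-\epsilon$, and Proposition~\ref{prop:jensen} gives~\eqref{eq:recovery}.

If $m=\Omega(n^r\log n)$ then $d=\Omega(\ell^r\log n)$. Choose $\epsilon^2=8\ell\log n/(\rho^2d)=O(\ell^{1-r})$. The failure probability is at most $n^{-\ell}$, and the last claim follows from $2(n-\ell)\ge n$.
\end{proof}

The bound~\eqref{eq:recovery} includes $k=2$. In that case the same $\epsilon$ tends to zero when $m=\Omega(n^{k/2}\ell\log n)$, which is the density used in the proof in~\cite{fontana}.

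The factor $\ell$ is optimal up to a constant, since $\<v|P_1|v\>\le1$, and it makes rounding immediate. Let $\sigma_i^-$ lower qubit $i$, and let $G$ be the Gram matrix of the vectors $\sigma_i^-|v\>/\sqrt\ell$. This one-particle density matrix has trace one and off-diagonal part $V/2\ell$. An eigenvector of $G$, drawn with probability equal to its eigenvalue, therefore has expected squared correlation $\vec z^{\,\intercal}G\vec z/n\ge(1-\ell/n)(1-\gamma-o(1))$ with the spike.

\section{Asymmetric tensors}
\subsection{Kikuchi construction}
We use the symmetric embedding of~\cite{fontana}. There are $N=kn$ variables in $k$ blocks of size $n$, and $\vec z$ is the concatenation of the $k$ factors of the spike. The clauses are the $n^k$ sets with one element in each block. The level is $\ell=ck$ for a positive integer $c$, and we assume
\begin{equation}\label{eq:range}
n\ge2,\qquad \max(k,4)\,(c-1)<n.
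\end{equation}
This includes the range $\ell\le n/2$ of~\cite{fontana}, and it implies $2c\le n$.

Let $\VC$ be the family of sets with $c$ elements in each block, so $|\VC|=\binom nc^k$. A \emph{matching} is a set of pairwise disjoint clauses. The letter $M$ always denotes a matching of size $c$, and $U(M)\in\VC$ is its union. Each set in $\VC$ is the union of $(c!)^{k-1}$ such matchings, so their total number is $\chi^2=|\VC|(c!)^{k-1}$.

Set each sample aside with probability $\zeta$. By Poisson splitting this gives two independent instances, of mean sizes $m_\KC=(1-\zeta)m$ and $m_\Gamma=\zeta m$. The first defines $\KC$. The second has entries $T'_S$ and rate $q'=m_\Gamma/n^k$. The planted state and the unnormalized guiding state are
$$|\tilde z\>=\frac1{\sqrt{|\VC|}}\sum_{U\in\VC}z_U|U\>,\qquad
|\Gamma\>=\frac1\chi\sum_M\Big(\prod_{S\in M}\frac{T'_S}{\sqrt{q'}}\Big)|U(M)\>.$$
Put $\mu=\rho\sqrt{q'}$. The sparsity hypothesis of~\cite{fontana} is
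\begin{equation}\label{eq:sparse}
\mu^2=\zeta\rho^2\frac m{n^k}\le\min\left\{\frac1{100c},\ \frac{k-1}{2(c-1)(c+1)^{k-2}}\right\}.
\end{equation}

\subsection{Bounding the guiding state overlap}
Fix $0<\gamma<1$ and $\kappa>0$, and define
$$D=b\,m_\KC\Big(\frac cn\Big)^r,\qquad
\theta=(1-\gamma)\rho\,m_\KC\Big(\frac cn\Big)^r,\qquad
\alpha=\frac\theta{\sqrt2(1+\kappa)D}=\frac{(1-\gamma)\rho}{\sqrt2(1+\kappa)b}.$$
We first show that the planted state has constant weight at high energy.

\begin{proposition}\label{prop:planted}
Except with probability $\binom N\ell e^{-\frac{\kappa^2}{2+\kappa}D}+e^{-\gamma^2\rho^2m_\KC/2}$, we have $\|\Pi_{>\lambda}|\tilde z\>\|\ge\alpha$ for all $0\le\lambda\le\theta/3$.
\end{proposition}
\begin{proof}
Every clause has exactly one element in the first block. So the diagonal sign matrix that records the parity of $U$ in that block anticommutes with $\KC$. It fixes $|\tilde z\>$ up to sign, and hence $|\tilde z\>$ has equal weight above $\lambda$ and below $-\lambda$. Therefore
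\begin{equation}\label{eq:parity}
\|\KC|\tilde z\>\|^2\le\lambda^2+2\|\KC\|^2\,\|\Pi_{>\lambda}|\tilde z\>\|^2.
\end{equation}

We bound $\|\KC\|$ by its largest absolute row sum. A set with $u_i$ elements in block $i$ has degree at most
\begin{equation}\label{eq:degree}
n^r\sum_{J\in\binom{[k]}r}\prod_{i\in J}u_i\le b\,(cn)^r,
\end{equation}
by Maclaurin's inequality. Its absolute row sum is thus at most a Poisson variable of mean at most $D$. The Chernoff and union bounds give $\|\KC\|\le(1+\kappa)D$, except with probability $\binom N\ell e^{-\kappa^2D/(2+\kappa)}$.

We bound $\|\KC|\tilde z\>\|$ from below by summing its entries. Each clause meets a fraction $b\,(c(n-c))^r/n^k$ of the sets in $\VC$ in exactly $r$ elements. So the entries sum to $X\sqrt{|\VC|}\,b\,(c(n-c))^r/n^k$, where $X=\sum_S\Xi_S$. They are supported on the family $\WC$ of sets with $c+1$ elements in half of the blocks and $c-1$ in the others, which has size
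$$|\WC|=b\binom n{c+1}^r\binom n{c-1}^r=b\,|\VC|\left(\frac{c(n-c)}{(c+1)(n-c+1)}\right)^r.$$
As $2c\le n$, we have $(c+1)(n-c)\ge c(n-c+1)$. Cauchy--Schwarz now gives
$$\|\KC|\tilde z\>\|^2\ge X^2\,b\,\frac{\big(c(n-c)(c+1)(n-c+1)\big)^r}{n^{2k}}\ge X^2\Big(\frac cn\Big)^k\cdot b\Big(1-\frac{c-1}n\Big)^k.$$
By~\eqref{eq:range}, the factor after the dot is at least $b(1-1/k)^k\ge\frac64$ if $k\ge4$, and at least $2(\frac34)^2=\frac98$ if $k=2$. By Proposition~\ref{prop:tails}, $X\ge(1-\gamma)\rho m_\KC$ except with probability $e^{-\gamma^2\rho^2m_\KC/2}$, and then $\|\KC|\tilde z\>\|^2\ge\frac98\theta^2\ge\theta^2+\lambda^2$. Substituting both bounds into~\eqref{eq:parity} finishes the proof.
\end{proof}

Next we compute the moments of the guiding state. Let
$$\tau=\mu^c(c!)^{(k-1)/2},\qquad \beta=\frac{c^2}{\mu^2(n-c+1)^k}.$$

\begin{proposition}\label{prop:guide}
Assume~\eqref{eq:sparse}. For every fixed unit vector $|v\>$,
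$$\E|\Gamma\>=\tau|\tilde z\>,\qquad \mathrm{Var}\,\<v|\Gamma\>\le\tau^2(e^\beta-1),\qquad \E\<\Gamma|\Gamma\>\le2.$$
\end{proposition}
\begin{proof}
Write $T'_S/\sqrt{q'}=\mu+\xi_S$, where the $\xi_S$ are independent with mean $0$ and variance $1$. The products $\xi_L=\prod_{S\in L}\xi_S$ are orthonormal random variables. Multiplying out gives a sum over matchings $L$ of size at most $c$:
$$|\Gamma\>=\sum_L\xi_L|\Gamma_L\>,\qquad|\Gamma_L\>=\frac{\mu^{c-|L|}}\chi\sum_{M\supseteq L}|U(M)\>.$$
The mean is the term $|\Gamma_\emptyset\>=\tau|\tilde z\>$.

There are $(n(n-1)\cdots(n-a+1))^k/a!$ matchings of size $a$, and each $M$ contains $\binom ca\le c^a/a!$ of them. By symmetry, a given $L$ therefore lies in at most $\chi^2p^{|L|}$ of the matchings $M$, where $p=c/(n-c+1)^k$. By orthonormality and Cauchy--Schwarz,
\begin{align*}
\mathrm{Var}\,\<v|\Gamma\>=\sum_{L\ne\emptyset}\<v|\Gamma_L\>^2
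&\le\mu^{2c}\sum_Mv_{U(M)}^2\sum_{\emptyset\ne L\subseteq M}\Big(\frac p{\mu^2}\Big)^{|L|}\\
&\le\tau^2\Big[\Big(1+\frac p{\mu^2}\Big)^c-1\Big]\le\tau^2(e^\beta-1).
\end{align*}

If $L\subseteq M$ omits $j$ clauses of $M$, then exactly $(j!)^{k-1}$ matchings contain $L$ and have union $U(M)$. Using $\binom cjj!\le c^j$ and $j!\le(\frac{c+1}2)^j$, we get
$$\E\<\Gamma|\Gamma\>=\sum_L\<\Gamma_L|\Gamma_L\>=\sum_{j=0}^c\binom cj(j!)^{k-1}\mu^{2j}\le\sum_{j\ge0}x^j,\qquad x=c\mu^2\Big(\frac{c+1}2\Big)^{k-2}.$$
It remains to check that $x\le\frac12$. The first bound in~\eqref{eq:sparse} gives this if $c=1$, if $k=2$, or if $k=4$ and $c\le3$. In all other cases the second gives $x\le\frac c{c-1}\cdot\frac{k-1}{2^{k-1}}\le\frac12$.
\end{proof}

The two propositions combine as in~\cite{sokb,fontana}.

\begin{theorem}\label{thm:overlap}
Let $\gamma,\zeta,\nu\in(0,1)$, $\kappa>0$ and $0\le\lambda\le\theta/3$, and assume~\eqref{eq:range} and~\eqref{eq:sparse}. Then
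\begin{equation}\label{eq:overlap}
\frac{\<\tilde z|\Pi_{>\lambda}|\Gamma\>}{\|\Pi_{>\lambda}|\tilde z\>\|\,\||\Gamma\>\|}\ge\frac{(1-\gamma)\sqrt\nu}{4\sqrt2\,(1+\kappa)}\,\frac{\rho^{c+1}(c!)^{(k-1)/2}}b\,\frac{m_\Gamma^{c/2}}{n^{\ell/2}},
\end{equation}
except with probability at most
\begin{equation}\label{eq:failure}
\eta+\binom N\ell e^{-\frac{\kappa^2}{2+\kappa}D}+e^{-\frac{\gamma^2\rho^2}2m_\KC}+\frac\nu2,\qquad
\eta=\frac{16(1+\kappa)^2b^2c^2}{(1-\gamma)^2\rho^4m_\Gamma}\,\frac1{1-\frac{\ell-k}n}.
\end{equation}
\end{theorem}
\begin{proof}
Bernoulli's inequality gives $(n-c+1)^k\ge n^k(1-\frac{\ell-k}n)$, so $8\beta/\alpha^2\le\eta$. We may assume $\eta<1$. Then $\beta<1$ and $e^\beta-1\le2\beta$.

Condition on a matrix $\KC$ for which the conclusion of Proposition~\ref{prop:planted} holds. This does not change the law of $|\Gamma\>$. Let $|v\>$ be the unit vector along $\Pi_{>\lambda}|\tilde z\>$, so that $\E\<v|\Gamma\>=\tau\|\Pi_{>\lambda}|\tilde z\>\|\ge\tau\alpha$. By Chebyshev's inequality, $\<v|\Gamma\>\ge\tau\alpha/2$ except with probability $8\beta/\alpha^2\le\eta$. By Markov's inequality, $\<\Gamma|\Gamma\>\le4/\nu$ except with probability $\nu/2$. Hence $\<v|\Gamma\>/\||\Gamma\>\|\ge\tau\alpha\sqrt\nu/4$, which is~\eqref{eq:overlap}.
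\end{proof}

\subsection{Comparison with the published bound}\label{sec:compare}
The theorem of~\cite{fontana} takes small constants $\gamma,\zeta,\nu$ and the threshold
$$\lambda^*=\frac{(1-\gamma)^2\rho^2}{2(1+\kappa)b}\,m\Big(\frac cn\Big)^r.$$
It asserts~\eqref{eq:overlap} with $5.72$ in place of $4\sqrt2<5.66$ and with an additional factor $\zeta^{c/2}<1$. Writing $d^S=bm(c/n)^r(1-c/n)^r$, its failure probability is
\begin{equation}\label{eq:printed}
\frac{33.28(1+\kappa)^2}{(1-\gamma)^2\zeta m\rho^4c^{k-2}}\,\frac1{1-\frac{\ell-k}n}
+\binom N\ell e^{-\frac{\kappa^2}{2+\kappa}(1-\zeta)d^S}+\binom nc^ke^{-\frac{\gamma^2\rho^2}2(1-\zeta)m}+\nu.
\end{equation}
We have $\lambda^*\le\theta/3$ whenever $2b(1-\zeta)\ge3$, which allows $\zeta\le\frac34$ for $k\ge4$ and $\zeta\le\frac14$ for $k=2$. Also $D\ge(1-\zeta)d^S$. So \emph{Theorem~\ref{thm:overlap} implies the published statement, with all its constants, whenever $\eta\le\nu/2$}.

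This covers the regime of~\cite{fontana}, namely $k\ge4$, $\ell\le n/2$ and $m=\Omega(n^{k/2}\log n)$, for all large $n$ and every $\kappa>0$. Indeed, there $D=\Omega(c^r\log n)$ and $\log\binom N\ell=O(c\log n)$, so some constant $\kappa_0$ makes the second term of~\eqref{eq:failure} tend to zero. For $\kappa\le\kappa_0$ we have $\eta=O(c^2/m)=o(1)$. For $\kappa>\kappa_0$ we apply the theorem with $\kappa_0$, which gives a larger overlap with failure probability $\nu/2+o(1)$.

Some restriction is necessary, because the first term of~\eqref{eq:printed} is too small in general. Take $k=4$, $\rho=\kappa=1$, $c=n/8$, $m=Cn$ and $\zeta=1/(16C)$, where $C$ is a large constant depending on $\gamma$. Then~\eqref{eq:sparse} holds for large $n$, and~\eqref{eq:printed} tends to $\nu$. But the guiding state is built from $\mathrm{Poi}(n/16)$ samples. With high probability these are fewer than $c$, and then $|\Gamma\>=0$. The discrepancy appears to be an arithmetic slip: inserting the moment bounds of~\cite{fontana} into Chebyshev's inequality gives the term $\eta$ of~\eqref{eq:failure}, with $32.64$ in place of $16$.

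\subsection{Overall quantum method for detection}
For a pure noise tensor $\E\KC=0$. Keep the value of $\theta$ from the planted case. Then~\eqref{eq:degree} and Proposition~\ref{prop:tails} give $\lambda_{\max}(\KC)<\theta/6$, except with probability $\binom N\ell e^{-\theta^2/144D}$. This probability tends to zero once $\rho^2m\ge Cn^{k/2}c^{1-k/2}\log n$, for a constant $C=C(k,\gamma,\zeta)$.

For a planted tensor, Theorem~\ref{thm:overlap} shows that the normalized guiding state has amplitude $\Omega(m^{c/2}n^{-\ell/2})$ above $\theta/3$ when $\ell$ is fixed. If also $m\ge n^{k/2}$, then $O(n^{\ell/4})$ rounds of amplitude amplification separate the two cases. The matrix has dimension $\Theta(n^\ell)$, so this is the quartic speedup over the classical Kikuchi method.

\section{Conclusion}
Both theorems of Fontana \textit{et al.} follow from elementary properties of the Kikuchi construction. Recovery comes from the ordering of down-up walks. The asymmetric overlap bound comes from bipartiteness and from the fact that a random matching rarely contains a given set of clauses. The proofs leave the matrix and the guiding state unchanged, so the sharper bounds apply to the algorithms as they were designed.

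\end{document}
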